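# Inverse Kinematics Using One-Hidden-Layer Nets

Claude

*Autonomous unpublished manuscript*

**Abstract**—Inverse kinematics is a standard example of the problems for which threshold nets are expected to need two hidden layers. We show that redundancy in the mechanism can replace the second layer, even when no continuous approximate inverse exists. Consider a chain that cyclically repeats the flows of given complete vector fields. If the Lie brackets of length at least two span every tangent space, one hidden layer inverts the chain on any compact set, at a chain length independent of the accuracy. For controllable analytic chains on compact manifolds this condition is also necessary, provided that the nets must have uniformly bounded outputs and tolerate small input errors. The least number of revolute joints that permits one hidden layer is three for pointing. For orientation with small input errors, it lies between five and fourteen. In contrast, a revolute positioning arm with disjoint first two axes and a full-dimensional workspace needs two hidden layers to cover that workspace, however many joints it has.

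**Index Terms**—Neural nets, inverse kinematics, nonlinear control systems, Lie brackets

## I. INTRODUCTION

We study the solution of the equation

$$x=f_m(u):=e^{u_1X_1}\circ e^{u_2X_2}\circ\cdots\circ e^{u_mX_m}(x_0) \tag{1}$$

by a net that receives the target $x$ and returns $u$. Here $e^{tX}$ is the flow of a vector field $X$. Equation (1) describes the forward kinematics of a serial manipulator, and also the endpoint of a driftless control system whose inputs act one at a time. Our concern is which architectures can solve it to arbitrary accuracy. We do not count the neurons needed for a given accuracy, and we impose no joint limits.

Sontag [14] proved that threshold nets with two hidden layers give approximate one-sided inverses of all continuous maps, and constructed a map for which one hidden layer fails. He proposed two hidden layers as the natural architecture for inverse problems, and named inverse kinematics as an instance. His counterexample is not a kinematic map, however, and he allowed that particular inverse problems, such as linear ones, might need only one hidden layer.

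Kinematic maps are unlikely candidates for such an exception. Pointing and orientation admit no continuous inverse, whatever the number of revolute joints; see Gottlieb [9], Baker and Wampler [4], and the survey [13]. The usual remedy is to select among several continuous modules, as in [8]. For converting rotation matrices to quaternions, Xiang and Li [15] showed that exactly four modules are needed. Selection multiplies the output of a module by a bit, and a linear output layer cannot do this. Later results on threshold nets, such as [6] and [11], concern the exact representation of a prescribed function. They do not decide our question, in which the net may choose any solution of (1).

We show that the mechanism can do the selecting. If $Y(t)$ and $Z(t)$ are the rotations by $t$ about the second and third coordinate axes, then

$$Z(\pi b)\,Y(t)\,Z(-\pi b)=Y\big((-1)^b t\big),\qquad b\in\mathbb Z. \tag{2}$$

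Thus three joints multiply a continuous signal by a sign, although no joint receives the product.

Computing with products in a noncommutative group is the idea of Barrington's theorem [5]. We combine it with the Lie-algebraic method of ensemble control [12], [1] and with a fragmentation argument like that in [2]. Our lower bounds start from the observation in [14] that a neuron has the same jump along its whole hyperplane. We turn this into an obstruction involving closed one-forms.

### A. Summary of Results on Chains

Let the fields in (1) repeat a finite list cyclically. Chow's theorem gives controllability when these fields and their brackets span every tangent space. We prove that if the brackets alone span, then a long enough chain can be inverted with one hidden layer on any given compact set.

For controllable analytic chains on compact manifolds we prove a converse, for nets that have uniformly bounded outputs and tolerate small input errors. The only obstruction is a multivalued coordinate that depends linearly on $u$, as the heading of a planar mechanism does.

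### B. Summary of Results on Manipulators

For pointing, one redundant joint is necessary and, with perpendicular consecutive axes, sufficient. For orientation we give an explicit inverse with fourteen joints. It is a continuous map plus three threshold neurons, and three is the least possible number. Four joints never suffice if small input errors must be tolerated. We do not determine the least number of joints between five and fourteen.

Positioning behaves differently, because an arm loses its redundancy at full extension. Under mild conditions on the arm, Theorem 4 shows that one hidden layer fails on the whole workspace in exactly the sense of [14].

## II. DEFINITIONS AND RESULTS

This section contains the precise statements. The constructions are in Section III and the lower bounds in Section IV.

### A. Nets and Inverses

Let $\mathcal H(t)=1$ for $t>0$ and $\mathcal H(t)=0$ otherwise. Norms are Euclidean, and matrices are regarded as vectors of their entries.

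*Definition 2.1:* A map $\phi:\mathbb R^p\to\mathbb R^m$ is *shallow*, with $N$ *switches*, if

$$\phi(x)=g(x)+\sum_{j=1}^N w_j\,\mathcal H(v_j\cdot x-\tau_j), \tag{3}$$

where $g$ is continuous and the $w_j\in\mathbb R^m$, $v_j\in\mathbb R^p$, $\tau_j\in\mathbb R$ are constants. If $g$ is constant, $\phi$ is a *one-hidden-layer net*.

A lower bound for shallow maps also covers direct connections from input to output, and any additional subnet with continuous activations.

*Definition 2.2:* Let $f:\mathbb R^m\to\mathbb R^p$ be continuous. A map $\phi$ is

- an *$\varepsilon$-inverse on* $C$ if $\|f(\phi(x))-x\|<\varepsilon$ for all $x\in C$;
- an *$\varepsilon$-inverse near* $C$ if it is one on some open neighborhood of $C$ in $\mathbb R^p$;
- an *exact inverse near* $C$ if $f\circ\phi$ is continuous on such a neighborhood and is the identity on $C$.

The first notion is the one in property (INV) of [14]. The second asks for some tolerance to input errors, however small. For compact $C$ in the image of $f$, two hidden layers achieve both for every $\varepsilon$ [14, Prop. 2.4]. For one hidden layer the notions can differ: on the unit circle itself, the indicator of an open arc is a single neuron.

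One-hidden-layer nets approximate continuous maps uniformly on compact sets [10]. Apply this to $g$ in (3), and use the uniform continuity of $f$ on bounded sets. The result is the following.

*Remark 2.3:* Suppose that $f$ has a shallow exact inverse near a compact set $C$. Then for every $\varepsilon>0$ some one-hidden-layer net is an $\varepsilon$-inverse on a neighborhood of $C$, with outputs there bounded independently of $\varepsilon$.

### B. Chains

Let $M\subseteq\mathbb R^p$ be a connected smooth embedded submanifold of positive dimension, and let $x_0\in M$. Let $X_1,\ldots,X_k$ be complete smooth vector fields on $M$. Put $X_{i+k}=X_i$ and define $f_m$ by (1).

Let $\mathfrak g$ be the real Lie algebra generated by the $X_i$, and put $\mathfrak g^1=\mathfrak g$ and $\mathfrak g^{d+1}=[\mathfrak g,\mathfrak g^d]$. Write $\mathfrak g^d(x)$ for the space of values at $x$. The chain is *controllable* if $\mathfrak g(x)=T_xM$ for all $x$. We consider the stronger property

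**(BR)** $\quad\mathfrak g^2(x)=T_xM$ for all $x\in M$.

### C. Results for Chains

**Theorem 1:** Assume (BR), and let $C\subseteq M$ be compact. For all sufficiently large $m$, the map $f_m$ has a shallow exact inverse near $C$.

The theorem applies to fields $X_i(x)=A_ix$ on a connected matrix Lie group whose Lie algebra is generated by the $A_i$ and equals its commutator algebra. Examples are $SO(3)$, $SU(n)$ for $n\ge2$, and the group $SE(3)$ of spatial poses.

**Theorem 2:** Assume that $M$ is compact, that $M$ and the $X_i$ are real analytic, and that the chain is controllable. The following are equivalent.

- (a) Some $f_m$ has a shallow exact inverse near $M$.
- (b) There are $m$ and $B$ such that, for every $\varepsilon>0$, some one-hidden-layer net is an $\varepsilon$-inverse of $f_m$ on a neighborhood of $M$, with outputs there of norm at most $B$.
- (c) Property (BR) holds.
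- (d) There is no nonzero closed one-form $\omega$ on $M$ for which all the functions $\omega(X_i)$ are constant.

On compact $M$, a continuous $\varepsilon$-inverse never exists for small $\varepsilon$. Such a map would make the identity of a closed manifold homotopic to a map that factors through $\mathbb R^m$. So Theorem 2 is not a consequence of universal approximation.

We will see that a form as in (d) vanishes nowhere and is not exact. This gives:

*Corollary 2.4:* Under the assumptions of Theorem 2, statements (a)–(d) hold whenever $H^1(M;\mathbb R)=0$ or the Euler characteristic of $M$ is nonzero.

These results also concern steering. For the system $\dot x=\sum_i\nu_iX_i(x)$, measure the state $x$ once. Then apply the inputs $-\phi_1(x),\ldots,-\phi_m(x)$ in successive channels, each for unit time. If $\phi$ is an exact inverse, the state arrives at $x_0$.

### D. Results for Manipulators

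Let $R_a(t)$ be the rotation by $t$ about a unit vector $a$. A *wrist* is a map

$$W(u)=R_{a_1}(u_1)\cdots R_{a_m}(u_m)\in SO(3).$$

Its *twists* are the angles, in $[0,\pi/2]$, between consecutive axes. A *pointing map* is $P(u)=W(u)e\in S^2$, where $e$ is a unit vector. The *orthogonal wrist* with $m$ joints is

$$W_m(u)=Z(u_1)Y(u_2)Z(u_3)Y(u_4)\cdots.$$

**Theorem 3:**

- (a) The pointing map $W_3(u)e_2$ has a shallow exact inverse near $S^2$ with one switch. A pointing map with at most two joints has no shallow $\varepsilon$-inverse on $S^2$ for small $\varepsilon$.
- (b) The wrist $W_{14}$ has a shallow exact inverse near $SO(3)$ with three switches. So does every wrist whose twists add up to at least $13\pi$. A wrist with at most four joints has no shallow $\varepsilon$-inverse near $SO(3)$ for small $\varepsilon$.
- (c) No wrist has a shallow $1$-inverse on $SO(3)$ with fewer than three switches.

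A *revolute arm* is a map $f(u)=T_1(u_1)\cdots T_m(u_m)x_0$ into $\mathbb R^3$, where $T_i(t)$ is the rotation by $t$ about a line $\ell_i$. We also allow planar arms, for which $f$ maps into $\mathbb R^2$ and the axes are perpendicular to that plane. The *workspace* is the image of $f$.

**Theorem 4:** Consider a revolute arm whose workspace has nonempty interior. Assume one of the following.

- (i) The axes $\ell_1$ and $\ell_2$ are disjoint.
- (ii) They meet in a single point $o$, and among the points reachable with $u_1=u_2=0$, only finitely many are farthest from $o$.

Then, for small $\varepsilon$, the arm has no shallow $\varepsilon$-inverse on its workspace.

Remark 3.4 shows that some assumption of this kind is needed.

## III. THE PROPERTY (BR)

We will run one copy of the chain for each setting of the switches, and steer all copies at once. Distinguishing the copies requires long brackets.

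*Lemma 3.1:* If (BR) holds, then $\mathfrak g^d(x)=T_xM$ for all $d$ and $x$.

*Proof:* The fields in $\mathfrak g$ that vanish at $x$ form a subalgebra $\mathfrak h$. By (BR), $\mathfrak g=\mathfrak h+\mathfrak g^2$. If $\mathfrak g=\mathfrak h+\mathfrak g^d$, then

$$\mathfrak g^2=[\mathfrak h+\mathfrak g^d,\mathfrak h+\mathfrak g^d]\subseteq\mathfrak h+\mathfrak g^{d+1},$$

so $\mathfrak g=\mathfrak h+\mathfrak g^{d+1}$. Use induction and evaluate at $x$. ∎

Fix $N\ge1$, and let $\Sigma=\{0,1\}^N$ and $Q=M^\Sigma$. For $\chi:\Sigma\to\mathbb R$ and $V\in\mathfrak g$, let $\chi\otimes V$ be the field on $Q$ whose $s$-component at $q$ is $\chi(s)V(q_s)$. Then

$$[\chi\otimes V,\chi'\otimes V']=\chi\chi'\otimes[V,V']. \tag{4}$$

Call the fields $1\otimes X_i$ and $s_j\otimes X_i$ *generators*, where $s_j$ is the $j$th coordinate function on $\Sigma$. They are complete. Let $\Gamma$ be the group generated by their flows.

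In (3), a switch may only be multiplied by a constant. We may therefore follow $s_j\otimes X_i$ only for times that do not depend on the target. The next lemma shows that this is enough.

*Lemma 3.2:* If (BR) holds, the fields $\gamma_*(1\otimes X_i)$, with $\gamma\in\Gamma$ and $1\le i\le k$, span every tangent space of $Q$.

*Proof:* Let $\Delta(q)$ be their span at $q$. Let $\mathcal V$ be the space of smooth fields $V$ with $V(q)\in\Delta(q)$ for all $q$. It is invariant under $\Gamma$. If $G$ is a generator and $V\in\mathcal V$, the curve $t\mapsto((e^{tG})_*V)(q)$ lies in the subspace $\Delta(q)$. Differentiation at $t=0$ gives $[G,V]\in\mathcal V$.

By (4), $\mathcal V$ therefore contains all the fields

$$\chi_1\cdots\chi_d\otimes[X_{i_1},[\ldots,[X_{i_d},X_{i_0}]\ldots]],\qquad \chi_l\in\{1,s_1,\ldots,s_N\}.$$

For each $d\ge N$, the products $\chi_1\cdots\chi_d$ span all functions on $\Sigma$. The displayed brackets with $d\ge N$ span $\mathfrak g^{N+1}$. Hence $\mathcal V$ contains $\chi\otimes V$ for every $\chi$ and every $V\in\mathfrak g^{N+1}$. Take for $\chi$ the indicators of the points of $\Sigma$, and apply Lemma 3.1. ∎

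*Lemma 3.3:* Suppose that a family of complete smooth fields spans every tangent space of a manifold $Q$. Let $K$ be a compact metric space, and let $h_0,h_1:K\to Q$ be homotopic continuous maps. Then there are fields $V_1,\ldots,V_L$ in the family and continuous functions $a_i:K\to\mathbb R$ such that

$$h_1(x)=e^{a_1(x)V_1}\circ\cdots\circ e^{a_L(x)V_L}(h_0(x))\quad\text{for all }x\in K.$$

*Proof:* Given $q\in Q$, choose fields $V_1,\ldots,V_n$ in the family that form a basis at $q$. Put $E(a,y)=e^{a_1V_1}\circ\cdots\circ e^{a_nV_n}(y)$. Apply the inverse function theorem to $(a,y)\mapsto(y,E(a,y))$ at $(0,q)$. We obtain an open neighborhood $U$ of $q$ and a continuous map $a:U\times U\to\mathbb R^n$ with

$$E(a(y,z),y)=z,\qquad a(y,y)=0.$$

Let $h_t$ be a homotopy. By compactness there are an integer $J$ and a finite open cover $\{O_i\}$ of $K$ such that the homotopy maps each $O_i\times[l/J,(l+1)/J]$, $0\le l<J$, into one such $U$. Take a partition of unity $\{\rho_i\}$ with $\operatorname{supp}\rho_i\subseteq O_i$. Pass from $h_0$ to $h_1$ through the maps

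$$x\mapsto h_{t(x)}(x),\qquad t=(l+\rho_1+\cdots+\rho_i)/J,$$

in lexicographic order of $(l,i)$.

Two consecutive maps $h',h''$ agree outside some $\operatorname{supp}\rho_i$, and send $O_i$ into a common $U$. The function $a(h'(x),h''(x))$ on $O_i$, extended by zero, is continuous on $K$. Its coordinates are flow times that carry $h'$ to $h''$. Concatenate these finitely many steps. ∎

*Proof of Theorem 1:* Let $r$ be a continuous retraction of a tubular neighborhood of $M$ onto $M$. Let $K$ be a compact neighborhood of $C$ in $\mathbb R^p$, contained in the domain of $r$. Choose a grid of hyperplanes, and write

$$s(x)=\big(\mathcal H(v_j\cdot x-\tau_j)\big)_{j\le N},\qquad K_s=\operatorname{clos}\{x\in K\mid s(x)=s\}.$$

If the grid is fine enough, each $r(K_s)$ lies in an open subset of $M$ homeomorphic to a Euclidean space. By Tietze's theorem, $r|_{K_s}$ extends to a continuous map $h_s$ from $K$ into that subset. For empty $K_s$, take $h_s$ constant. Since $M$ is connected, $h=(h_s)_{s\in\Sigma}:K\to Q$ is homotopic to the constant map with value $q_0=(x_0,\ldots,x_0)$.

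By Lemmas 3.2 and 3.3, $h(x)$ is obtained from $q_0$ by a finite product of maps

$$\gamma\circ e^{a(x)(1\otimes X_i)}\circ\gamma^{-1}.$$

In each factor, $a$ is continuous, while $\gamma\in\Gamma$ and $i$ do not depend on $x$. Write every $\gamma$ and $\gamma^{-1}$ as a product of flows of generators. On the $s$-component, each resulting factor acts either as $e^{a(x)X_i}$ with $a$ continuous, or as $e^{ws_jX_i}$ with $w$ constant.

Now take the component $s=s(x)$. This expresses $r(x)=h_{s(x)}(x)$ as a fixed sequence of flows applied to $x_0$, whose times have the form $a(x)$ or $w\mathcal H(v_j\cdot x-\tau_j)$. Extend the functions $a$ continuously to $\mathbb R^p$. Insert zero times to put the fields in cyclic order and to reach any sufficiently large length $m$. The times then form a shallow map $\phi$ with $f_m\circ\phi=r$ on $K$. ∎

### A. Explicit Inverses for Wrists

We now prove the existence statements of Theorem 3. Continuous parts need only be defined on a compact neighborhood of the targets, since they can then be extended.

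*Pointing:* Put $P(u)=W_3(u)e_2$. For $|a|,|b|\le\pi/2$, let

$$n(a,b):=Y(\tfrac\pi2+a)Z(\tfrac\pi2-b)e_2=(\sin a\cos b,\ \sin b,\ \cos a\cos b).$$

Along each segment from the center of this square to its boundary, $\cos a\cos b$ decreases strictly from $1$ to $0$.

Let $x\ne e_3$ lie in the closed upper hemisphere. There is a unique positive multiple $(a,b)$ of $(x_1,x_2)$ in the square with $\cos a\cos b=x_3$. For $x=e_3$ put $(a,b)=0$. By uniqueness and compactness, $(a,b)$ depends continuously on $x$.

For $x\neq e_3$, the horizontal parts of $n(a,b)$ and $x$ have equal length. Their inner product is positive, because $a\sin a\cos b+b\sin b>0$. Thus $x=Z(\vartheta)n(a,b)$ for a continuous $\vartheta\in(-\pi/2,\pi/2)$. The horizontal part of $n(a,b)$ is $(a,b)+O(\|(a,b)\|^3)$, so $\vartheta$ extends continuously by $0$ at $e_3$. Consequently

$$\mu(x)=(\vartheta,\ \tfrac\pi2+a,\ \tfrac\pi2-b)$$

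is a continuous right inverse of $P$ on the closed upper hemisphere.

Since $Z(\pi)e_2=-e_2$, we have $P(u+(\pi,0,\pi))=-Z(\pi)P(u)$. This is the reflection of $P(u)$ in the equatorial plane. Define continuous maps on $S^2$ by

$$\mu_+(x)=\mu(x_1,x_2,|x_3|),\qquad \mu_-(x)=\mu_+(x)+(\pi,0,\pi).$$

Then $P(\mu_\pm(x))=x$ when $\pm x_3\ge0$. Hence

$$\phi(x)=\mu_+(x/\|x\|)+(\pi,0,\pi)\,\mathcal H(-x_3) \tag{5}$$

satisfies $P(\phi(x))=x/\|x\|$, and is an exact inverse near $S^2$.

*Orientation:* Let $E_\pm=\{R\in SO(3)\mid \pm R_{32}\ge0\}$ and $G_\pm(x)=W_3(\mu_\pm(x))$. For $R\in E_\pm$ and $x=Re_2$, both $R$ and $G_\pm(x)$ carry $e_2$ to $x$. Therefore

$$R=G_\pm(x)\,Y(t) \tag{6}$$

for an angle $t$ that is unique modulo $2\pi$. To find continuous branches of $t$, put

$$\zeta_\pm(R)=(R_{13}+iR_{23})\mp i(R_{11}+iR_{21}).$$

Direct multiplication gives $\zeta_\pm(RY(t))=e^{\pm it}\zeta_\pm(R)$. The squares of the four entries involved add up to $1+R_{32}^2$, and $R_{13}R_{21}-R_{23}R_{11}=R_{32}$. It follows that $|\zeta_\pm(R)|=1\pm R_{32}$, which is at least $1$ on $E_\pm$. So in (6),

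$$t\equiv\pm\big(\arg\zeta_\pm(R)-\arg\zeta_\pm(G_\pm(x))\big)\pmod{2\pi}.$$

The second argument has a continuous branch, because $x$ ranges over a hemisphere. The first has a continuous branch on each of the four closed sets

$$E_{\sigma\kappa}=\{R\in E_\sigma\mid \kappa\operatorname{Re}\zeta_\sigma(R)\ge-\tfrac12\},\qquad\sigma,\kappa\in\{+1,-1\},$$

since there $\zeta_\sigma$ avoids the half-line $-\kappa[0,\infty)$. Let $t_{\sigma\kappa}$ be the resulting branch of $t$, extended to a continuous real function on $SO(3)$.

For a matrix $A$ near $SO(3)$, obtain $R=r(A)$ by the Gram–Schmidt process, beginning with the second column. Then $R_{32}$ and $A_{32}$ have the same sign. Use the three switches

$$h_0=\mathcal H(-A_{32}),\qquad h_\pm=\mathcal H(-A_{13}\mp A_{21}),$$

and put $s_0=(-1)^{h_0}$ and $s_\pm=(-1)^{h_\pm}$. If $A$ is close enough to $SO(3)$, then $R\in E_{\sigma\kappa}$ for $\sigma=s_0$ and $\kappa=s_\sigma$. Thus (6) holds with the sign $s_0$ and with

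$$t=\frac14\sum_{\sigma,\kappa}(1+\sigma s_0)(1+\kappa s_\sigma)\,t_{\sigma\kappa}(R)=\sum_{j=1}^6(-1)^{b_j}c_j(R).$$

Here the $c_j$ are continuous, and

$$(b_1,\ldots,b_6)=(h_0,\ h_+,\ h_0+h_+,\ h_-,\ h_0+h_-,\ 0).$$

By (2), $Y(t)=\prod_{j=1}^6Z(\pi b_j)Y(c_j(R))Z(-\pi b_j)$. Substitute this in (6) and merge adjacent factors $Z$. We get $W_{14}(u)=r(A)$ for

$$\begin{aligned}
(u_1,u_2,u_3)&=\mu_+(Re_2)+(\pi,0,\pi)h_0+(0,0,\pi b_1),\\
u_{2j+2}&=c_j(R), &&1\le j\le6,\\
u_{2j+3}&=\pi(b_{j+1}-b_j), &&1\le j\le5.
\end{aligned}$$

This is a shallow function of $A$ with three switches.

*Other wrists:* Suppose that the twists add up to at least $13\pi$. Starting from the first axis, form thirteen consecutive blocks of twists, ending each as soon as its sum reaches $\pi/2$. This is possible because every such sum is less than $\pi$. Orient the axes so that the angles between consecutive ones equal the twists.

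The interior joints of a block can be turned so that its axes lie in order along a great circle. Its two end axes then make an angle in $[\pi/2,\pi)$. Folding back the last twist makes that angle at most $\pi/2$. By continuity, some setting makes the end axes perpendicular. In a block with a single twist they already are.

Lock the interior joints in these positions, and lock all joints after the last block. Fourteen joints remain, with consecutive axes perpendicular. They can be turned so that all odd axes agree and all even axes agree. The remaining wrist is therefore $UW_{14}(u+u^0)U'$, for fixed rotations $U,U'$ and a fixed $u^0$. The map $A\mapsto U^{-1}AU'^{-1}$ is linear, so the shallow inverse carries over. ∎

*Remark 3.4:* Follow $W_3$ by two joints whose axes are the vertical lines through $3e_2$ and $4e_2$, and let $x_0=5e_2$. The workspace of this revolute arm is the shell $1\le\|x\|\le5$. Setting $(u_4,u_5)=(a,-2a)$ moves $x_0$ to $(3+2\cos a)e_2$. Take $a=\arccos((\|x\|-3)/2)$, and use (5) for the first three joints. This shallow map inverts the arm on its whole workspace.

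## IV. OBSTRUCTIONS

A loop crosses each hyperplane equally often in the two directions, so the jumps of a shallow map along it cancel. For an approximate inverse, the errors could conceivably add up over many crossings. The next lemma rules this out when the true jumps lie in a discrete set.

*Lemma 4.1:* Let $\Omega$ be open in $\mathbb R^p$, $p\ge2$, or in $S^2$, and let $\eta$ be a smooth closed one-form on $\Omega$. Let $\delta>0$. Let $D\subseteq\mathbb R$ satisfy $0\in D=-D$, with distinct elements more than $4\delta$ apart. Suppose that $F:\Omega\to\mathbb R$ has the following properties.

1. Every point has a neighborhood on which $\eta=dA$ and all differences of values of $F-A$ lie in $D$.
2. $|F-\psi|\le\delta$ on $\Omega$, for some scalar shallow map $\psi$.

Then $\eta$ is exact.

*Proof:* Combine the terms of $\psi$ that share a hyperplane, using $\mathcal H(-t)=1-\mathcal H(t)$ for $t\ne0$. Away from the hyperplanes, $\psi$ then has the form (3) with all hyperplanes distinct.

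Every loop in $\Omega$ is homotopic to a smooth loop $\gamma:[0,1]\to\Omega$ that starts off the hyperplanes and meets them only in finitely many transversal crossings, one hyperplane at a time. For such a loop put

$$E(t)=F(\gamma(t))-\int_{\gamma|[0,t]}\eta.$$

Near any time, the differences of values of $E$ lie in $D$. Near a time that is not a crossing, they are less than $3\delta$ in absolute value, and hence zero. Thus $E$ is constant between crossings.

When $\gamma$ crosses the $j$th hyperplane, the jump of $E$ belongs to $D$ and lies within $2\delta$ of $\pm w_j$. The sign is the direction of crossing. At most one element $d_j\in D$ lies within $2\delta$ of $w_j$, so the jump is exactly $\pm d_j$ at every crossing of this hyperplane. The two directions occur equally often. Therefore $E(1)=E(0)$, which says that $\int_\gamma\eta=0$. ∎

*Proof of Theorem 2:* Theorem 1 gives (c)⇒(a), and Remark 2.3 gives (a)⇒(b).

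*(b)⇒(d).* Suppose that $\omega\ne0$ is closed and that each $\omega(X_i)=c_i$ is constant. If all $c_i$ were zero, closedness would make $\omega$ vanish on $\mathfrak g$, and controllability would give $\omega=0$. Hence $\omega$ vanishes nowhere. Since $M$ is compact, $\omega$ is not exact.

Lift the chain to a map $\tilde f$ into the universal cover $\tilde M$, which we give the lifted Riemannian metric. Let $\Phi$ be the primitive of the lifted form with $\Phi(\tilde f(0))=0$. It is Lipschitz. Extending the $c_i$ cyclically, we have

$$\Phi(\tilde f(u))=\sum_{i=1}^m c_iu_i=:c\cdot u.$$

Let $L$ be the closed $1$-neighborhood of $\tilde f(\{\|u\|\le B\})$. It is compact, so only finitely many deck transformations $\beta$ satisfy $\beta L\cap L\ne\emptyset$. For every deck transformation, $\Phi\circ\beta-\Phi$ is a constant $\Lambda(\beta)$, and $\Lambda$ is a homomorphism. Let $D$ be the set of values of $\Lambda$ on these finitely many $\beta$. Choose $\delta$ as required in Lemma 4.1. Neither $D$ nor $\delta$ depends on $\varepsilon$.

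Let $\phi$ be a net as in (b), on an open set $\Omega\supseteq M$. For small $\varepsilon$, the smooth nearest-point retraction $r$ onto $M$ is defined on $\Omega$, and $\|r(x)-f_m(\phi(x))\|<2\varepsilon$. If $\varepsilon$ is small enough, $r(x)$ therefore has a lift $\tilde x$ within distance $1/2$ of $\tilde f(\phi(x))$ such that

$$|\Phi(\tilde x)-c\cdot\phi(x)|\le\delta.$$

Put $F(x)=\Phi(\tilde x)$, $\psi=c\cdot\phi$ and $\eta=r^*\omega$. Property 2 of Lemma 4.1 holds.

To check property 1, take a small neighborhood on which $r$ has a smooth lift $\tilde r$ whose image has diameter less than $1/2$. Put $A=\Phi\circ\tilde r$ and write $\tilde x=\beta_x\tilde r(x)$. Then

$$(F-A)(x)-(F-A)(y)=\Lambda(\beta_x\beta_y^{-1}).$$

Both $\tilde y$ and $\beta_x\beta_y^{-1}\tilde y=\beta_x\tilde r(y)$ lie in $L$, so this number belongs to $D$. By the lemma, $r^*\omega$ is exact. Its restriction to $M$ is $\omega$, a contradiction.

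*(d)⇒(c).* We use two classical theorems [3, ch. 5]. By Chow's theorem, the flows of a controllable chain act transitively on $M$. By the Hermann–Nagano theorem, the tangent space to an orbit of a family of analytic fields is the space of values of the Lie algebra they generate. In particular, the dimension of that space is constant along each orbit.

Suppose that (BR) fails at $y$. Choose a nonzero covector $\xi$ at $y$ that annihilates $\mathfrak g^2(y)$. Put $\lambda(V)=\xi(V(y))$ for $V\in\mathfrak g$. Since $\lambda$ vanishes on brackets, the fields

$$\hat V=V+\lambda(V)\,\partial_t,\qquad V\in\mathfrak g,$$

form a Lie algebra on $M\times\mathbb R$, generated by the $\hat X_i$. At points of $\{y\}\times\mathbb R$, its space of values is the graph of $\xi$, of dimension $\dim M$. Every orbit meets $\{y\}\times\mathbb R$, so the dimension is $\dim M$ everywhere.

At $(x,t)$ this space projects onto $T_xM$, so it is the graph of a covector $\omega_x$. We obtain a nonzero one-form with $\omega(V)=\lambda(V)$ for all $V\in\mathfrak g$. It is smooth, because $\mathfrak g$ contains a frame near each point. It is closed, because $d\omega(V,V')=-\lambda([V,V'])=0$. So (d) fails. ∎

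### A. Short Wrists and Positioning Arms

For revolute joints, periodicity removes the need for a bound on the outputs. Write $\mathbb T=\mathbb R/2\pi\mathbb Z$.

*Proposition 4.2:* Let $f:\mathbb R^m\to\mathbb R^p$ be continuous and $2\pi$-periodic in each variable. Let $y:\mathbb T\to\mathbb R^p$ be a smoothly embedded circle in its image. Suppose that there are $c\in\mathbb Z^m$ and a finite set $S\subseteq\mathbb T$ such that

$$f(u)=y(t)\quad\Longrightarrow\quad c\cdot u-t\in S. \tag{7}$$

Then there is an $\varepsilon>0$ with the following property. If $\Omega$ is open in $\mathbb R^p$ (or in $S^2$, when $p=3$) and contains loops arbitrarily close to $y$ in the uniform sense, then $f$ has no shallow $\varepsilon$-inverse on $\Omega$.

*Proof:* On a tubular neighborhood of the circle, choose a smooth $\mathbb T$-valued map $\alpha$ with $\alpha(y(t))=t$. Let $D\subseteq\mathbb R$ be the preimage of $S-S$, and choose $\delta$ as in Lemma 4.1.

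By (7) and compactness of $\mathbb T^m$, there is an $\varepsilon>0$ such that $c\cdot u-\alpha(x)$ lies within $\delta$ of $S$ whenever $x$ is within $\varepsilon$ of the circle and $\|f(u)-x\|<\varepsilon$.

Suppose that $\phi$ is a shallow $\varepsilon$-inverse on $\Omega$. Replace $\Omega$ by its intersection with the open $\varepsilon$-neighborhood of the circle. For $x\in\Omega$, choose a real number $F(x)$ within $\delta$ of $c\cdot\phi(x)$ whose class lies in $\alpha(x)+S$. Lemma 4.1 shows that $d\alpha$ is exact on $\Omega$. But its integral over a loop close to $y$ is $2\pi$. ∎

*Proof of the lower bounds in Theorem 3:* In (a) and (b) we may assume that the map is onto, since otherwise some target is at positive distance from its compact image.

(a) There are then two joints, and $a_1\cdot P(u)=a_1\cdot R_{a_2}(u_2)e$ is a nonconstant trigonometric polynomial of degree one in $u_2$. Choose a unit vector $y_0\perp a_1$, and put $y(t)=R_{a_1}(t)y_0$. The equation $P(u)=y(t)$ confines $u_2$ to at most two values in $\mathbb T$, independent of $t$. Each determines $u_1-t$. Apply Proposition 4.2 with $\Omega=S^2$.

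(b) Consecutive joints with parallel axes can be merged, and joints held at zero can be appended. Both operations preserve the existence of shallow inverses. So assume that there are four joints and that no two consecutive axes are parallel.

Choose a rotation $R_0$ with $R_0a_4=a_1$, and put $y(t)=R_{a_1}(t)R_0$. If $W(u)=y(t)$, then $G=R_{a_2}(u_2)R_{a_3}(u_3)$ carries $a_4$ to $a_1$. Equivalently,

$$R_{a_3}(u_3)a_4=R_{a_2}(-u_2)a_1.$$

The two sides parametrize nondegenerate circles with different axes, so there are at most two solutions $(u_2,u_3)\in\mathbb T^2$. For each of them $W(u)=R_{a_1}(u_1+u_4)G$, which determines $u_1+u_4-t$. Apply Proposition 4.2 with $c=(1,0,0,1)$.

(c) We reduce to the Borsuk–Ulam argument used in [15]. Suppose that $\phi$ is a shallow $1$-inverse with two switches, allowing zero weights. For $j=0,1,2$, let $A_j$ be the set of rotations at which exactly $j$ of the two affine functions in (3) vanish. Their signs are locally constant on $A_j$, so $\phi|_{A_j}$ is continuous.

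Lift $W$ to a continuous map $\tilde W$ from $\mathbb R^m$ to the unit quaternions. The rotations $R$ and $W(\phi(R))$ do not differ by a half-turn. Hence exactly one unit quaternion $q(R)$ representing $R$ has positive inner product with $\tilde W(\phi(R))$. The map $q$ is continuous on each $A_j$. For nonempty $A_j$, define a continuous odd function on $S^3$ by

$$d_j(z)=\operatorname{dist}(z,-q(A_j))-\operatorname{dist}(z,q(A_j)).$$

It is positive on $q(A_j)$. Indeed, if $-q(R_n)\to q(R)$ with $R_n,R\in A_j$, then $R_n\to R$, contrary to continuity. These at most three odd functions thus have no common zero on $S^3$. This contradicts the Borsuk–Ulam theorem. ∎

*Proof of Theorem 4:* We first find a point $y_0\notin\ell_1$ of the workspace such that the solutions of $f(u)=y_0$ have only finitely many values of $u_1$ in $\mathbb T$. For this step, regard a planar arm as lying in $\mathbb R^3$. Let $V$ be the set reachable with $u_1=0$. It is compact and invariant under $T_2$.

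Assume (i). For $b\in\ell_1$, let $\Pi_b$ be the plane through $b$ and $\ell_2$. It is perpendicular to $\ell_1$ for at most one $b$. Choose another $b$, and let $y_0$ be a point of $V$ farthest from $b$.

By invariance under $T_2$, every farthest point lies in the closed half-plane of $\Pi_b$ that is bounded by $\ell_2$ and does not contain $b$. This half-plane misses $\ell_1$, since $\ell_1$ either meets $\Pi_b$ only at $b$ or is parallel to $\ell_2$. Hence $y_0\notin\ell_1$. If $f(u)=y_0$, then $T_1(-u_1)y_0$ is also a farthest point of $V$, so it lies in $\Pi_b$. That plane meets the circle $T_1(\mathbb T)y_0$ in at most two points. This leaves at most two values of $u_1$.

Assume (ii). The points of $V$ farthest from $o$ form finitely many orbits of $T_2$. Each orbit is a circle about $\ell_2$ or a point of $\ell_2\setminus\{o\}$. Choose $y_0\notin\ell_1$ on one of them. If $f(u)=y_0$, then $T_1(-u_1)y_0$ lies on one of these orbits. Since $\ell_1\ne\ell_2$, the circle $T_1(\mathbb T)y_0$ meets each in at most two points. Again $u_1$ has finitely many values.

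In both cases, $y(t)=T_1(t)y_0$ satisfies (7) with $c=(1,0,\ldots,0)$. Let $\Omega$ be the interior of the workspace. It is nonempty, so by Sard's theorem $f$ has full rank somewhere. By analyticity, $f$ has full rank on a dense set. Hence $y_0$ is a limit of points of $\Omega$. Since $\Omega$ is invariant under $T_1$, it contains circles arbitrarily close to $y$. Proposition 4.2 completes the proof. ∎

*Remark 4.3:* Suppose that the target of a planar revolute arm includes the heading of its last link, given as a unit vector. The heading angle is $u_1+\cdots+u_m$ plus a constant. So (7) holds with $c=(1,\ldots,1)$ along every circle of poses swept out by the first joint. For small $\varepsilon$ there is no shallow $\varepsilon$-inverse near any such circle, however long the arm. This contrasts with Theorem 1 for $SE(3)$, where a sufficiently long chain has a shallow exact inverse near any given compact set of poses.
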